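# Extending Rényi-Private Algorithms from Typical Data via Kirszbraun Theorems for Rényi Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private learner is often designed on a set of typical data sets and then extended to all inputs. Under pure differential privacy this is always possible at twice the privacy cost, by a theorem of Borgs, Chayes, Smith and Zadik. Their construction needs bounded likelihood ratios and does not apply to Rényi privacy or Kullback–Leibler (KL) stability. We prove extension theorems at finite Rényi orders $\alpha$. When the divergence between outputs is at most linear in an arbitrary metric on the inputs, the optimal extension constant is $2$ for $\alpha\ge1$ and $2\max\{\alpha,1-\alpha\}$ for $\alpha<1$. When it is at most quadratic in a Hilbert norm, as for Gaussian-type mechanisms, we prove an analogue of Kirszbraun's theorem at every finite order $\alpha\ge1$. The optimal constant is $2$ for KL and lies between $2\alpha/5$ and $32\alpha^2$ in general. All extensions keep the order $\alpha$, agree exactly with the original algorithm on typical inputs, and have dimension-free constants.

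**Keywords:** Rényi differential privacy, algorithmic stability, Lipschitz extension, Kirszbraun's theorem, Rényi center

## 1 Introduction

A learning algorithm needs to be accurate only on data that are likely to occur, but it must be private on every input. It is therefore convenient to work in two stages. One first designs an algorithm that is accurate and private on a set $H$ of typical inputs, and then defines it outside $H$ in a way that preserves privacy. Borgs et al. (2018) showed that the second stage always succeeds under pure differential privacy. Their theorem has since been used for private medians, multivariate quantiles and community detection (Tzamos et al., 2020; Ben-Eliezer et al., 2022; Klopp and Zadik, 2026).

As those authors observe, their result is a Lipschitz extension theorem for the Rényi divergence of order infinity. Much of private learning uses finite orders instead (Mironov, 2017; Bun and Steinke, 2016), and order one is the KL stability of adaptive data analysis (Bassily et al., 2016). We ask whether algorithms can also be extended at these orders. To our knowledge, no general theorem of this kind has been published.

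The question has two forms, because a Rényi divergence of finite order satisfies no triangle inequality. The divergence may grow linearly with the distance between inputs, as in pure privacy. It may also grow quadratically, as for the Gaussian mechanism.

We make three contributions. First, we solve the linear problem on every metric space and at every finite order, with the exact constant (Theorem 3 and Proposition 7). Second, we solve the quadratic problem on every Hilbert space. The constant is exact for KL (Theorem 4) and depends only on $\alpha$ at higher orders (Theorem 6). It must diverge as $\alpha\to\infty$ (Proposition 8), so this result has no counterpart in pure privacy. Third, we prove the comparison principle behind Theorem 6: an algorithm can be extended whenever some globally private reference mechanism separates the typical inputs sufficiently more than the algorithm does (Theorem 5).

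The results concern existence and make no claim about running time.

### 1.1 Example: two obstacles

Write $p_y$ for the output density on input $y\in H$. The pure-privacy extension at an input $x$ has density proportional to
$$\inf_{y\in H}e^{\varepsilon d(x,y)}p_y(\omega).\tag{1}$$
Let $H=\{e_1,e_2,\dots\}$ be the unit vectors, with Hamming distance $d$. On input $e_i$, release a standard Gaussian sequence whose $i$th coordinate is shifted by one. The divergence of order $\alpha$ between two outputs is $(\alpha/2)d$. Relative to the unshifted sequence, $p_{e_i}(\omega)=e^{\omega_i-1/2}$, so (1) vanishes almost surely. The pointwise infimum reacts to rare outputs that the divergence tolerates. Section 3 replaces it with the law that minimizes a worst-case penalized divergence.

Quadratic growth raises a second obstacle, which we describe informally. Take $H=\{0,T\}\subset\mathbb R$, with Bernoulli outputs of log-odds $-T^2$ and $T^2$. Every divergence between them is at most $T^2$. Near $x=T/2$, the minimizer with penalty $(x-y)^2$ has log-odds close to $T(2x-T)$. It switches within a window of width about $1/T$, and its privacy constant grows like $T^2$. Adding Gaussian noise to $x$ would spread out the switch. In high dimension, however, that noise moves $x$ arbitrarily far. Section 4.2 shows how to use it at no cost in the dimension.

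### 1.2 Setup and assumptions

Let $\Omega$ be an arbitrary measurable output space. Fix $\alpha\in(0,\infty)$ and put $s=\alpha-1$. For laws $P,Q$ with densities $p,q$ relative to a common dominating measure, define
$$D_\alpha(P\Vert Q)=\frac1s\log\int p^\alpha q^{-s}\quad(\alpha\neq1),\qquad D_1(P\Vert Q)=\int p\log\frac pq .$$
For $\alpha\ge1$ the value is infinite unless $P\ll Q$. We write $J_\alpha(P,Q)=D_\alpha(P\Vert Q)+D_\alpha(Q\Vert P)$ and $\operatorname{TV}(P,Q)=\frac12\int|p-q|$.

We use the following standard facts (van Erven and Harremoës, 2014). The divergence $D_\alpha$ is nondecreasing in $\alpha$, is lower semicontinuous in total variation, and does not increase under marginalization. It also satisfies Pinsker's inequality $D_\alpha\ge2\min\{\alpha,1\}\operatorname{TV}^2$.

Let $V$ be the input space and let $H\subseteq V$ be nonempty. An algorithm on $H$ is a family of laws $(P_y)_{y\in H}$ on $\Omega$. An *extension* is a family $(Q_x)_{x\in V}$ of laws on $\Omega$ with $Q_y=P_y$ for all $y\in H$. We study two hypotheses separately.

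**Assumption 1 (Linear growth).** $(V,d)$ is a metric space, $\varepsilon>0$, and $D_\alpha(P_y\Vert P_{y'})\le\varepsilon\,d(y,y')$ for all $y,y'\in H$.

**Assumption 2 (Quadratic growth).** $V$ is a real Hilbert space, $\rho>0$, and $D_\alpha(P_y\Vert P_{y'})\le\rho\|y-y'\|^2$ for all $y,y'\in H$.

Let $L_\alpha$ be the infimum of the constants $C$ such that every instance of Assumption 1 has an extension satisfying the same inequality on all of $V$, with $C\varepsilon$ in place of $\varepsilon$. Define $K_\alpha$ in the same way from Assumption 2. By Pinsker's inequality, such extensions are continuous in total variation and hence are Markov kernels.

## 2 Related Literature

The closest result is Proposition 2.1 of Borgs et al. (2018), which gives $L_\infty\le2$ through formula (1). Other extension methods in privacy modify a numerical statistic and then add noise (Kasiviswanathan et al., 2013; Raskhodnikova and Smith, 2016; Linder et al., 2025). Propose-test-release handles general mechanisms (Dwork and Lei, 2009; Ghazi et al., 2023). It yields $(\varepsilon,\delta)$ guarantees, which by themselves do not bound any Rényi divergence of order at least one. Privacy with quadratic growth in a metric on the inputs is studied by Liang and Yi (2023).

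Kirszbraun (1934) proved that Lipschitz maps between Euclidean spaces extend with the same constant, and the result holds for all Hilbert spaces. It settles Assumption 2 for Gaussian outputs with a common covariance. Projection onto $H$ settles the case of closed convex $H$. Minty (1970) extended $\frac12$-Hölder maps from any metric space into a Hilbert space, and our identity $L_{1/2}=1$ is a spherical analogue of that theorem. Table 1 summarizes the comparison.

**Table 1.** Extension constants.

| Outputs | Order | Growth | Constant | Source |
|---|---|---|---|---|
| Arbitrary | $\infty$ | Linear | $\le2$ | Borgs et al. (2018) |
| Gaussian, common covariance | Finite | Quadratic | $1$ | Kirszbraun (1934) |
| Arbitrary | $0<\alpha<1$ | Linear | $2\max\{\alpha,1-\alpha\}$ | This paper |
| Arbitrary | $1\le\alpha<\infty$ | Linear | $2$ | This paper |
| Arbitrary | $1$ | Quadratic | $2$ | This paper |
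| Arbitrary | $1<\alpha<\infty$ | Quadratic | In $[2\alpha/5,\,32\alpha^2]$ | This paper |

Several of our tools are known. The paths in Lemma 1 are the normalized power means of information geometry (Amari, 2016). At orders $1$ and $\frac12$, the identity in Lemma 1(i) is the barycentric identity used by Kepplinger and Vidyashankar (2026, Section 3.2) for intersections of two divergence balls. Lemma 2 is a penalized form of an inequality for Rényi centers, conjectured by van Erven and Harremoës (2014) and proved by Nakiboğlu (2019). We include a proof for completeness.

The auxiliary vector in Theorem 4 follows the regularization of Lasry and Lions (1986). The variational step in Theorem 5 adapts the first-order condition for log-optimal portfolios (Bell and Cover, 1980; Larsson et al., 2025).

## 3 Extension under linear growth

We first record how the divergence behaves along a path between two laws. This gives a stability property of penalized centers, from which the extension theorem follows.

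### 3.1 Power-mean paths

For laws $Q_0,Q_1$ and $t\in(0,1)$, put
$$m_t=\{(1-t)q_0^{-s}+tq_1^{-s}\}^{-1/s},\qquad N_t=\int m_t .$$
At $s=0$ we take $m_t=q_0^{1-t}q_1^t$. For $s\geq0$ we set $m_t=0$ wherever $q_0q_1=0$. If $N_t>0$, let $\bar Q_t$ be the law with density $m_t/N_t$. Define also
$$M_t(a,b)=\frac1s\log\{(1-t)e^{sa}+te^{sb}\},\qquad\tau(a)=\frac{e^{sa}-1}s,$$
with $M_t(a,b)=(1-t)a+tb$ and $\tau(a)=a$ at $s=0$. The mean $M_t$ is increasing in both arguments and commutes with adding a constant to both. The function $\tau$ is strictly increasing on $[0,\infty]$.

**Lemma 1 (Divergence along a path).** *The following hold.*

*(i) If $D_\alpha(P\Vert Q_0)$ and $D_\alpha(P\Vert Q_1)$ are finite, then $N_t>0$ and*
$$D_\alpha(P\Vert\bar Q_t)=\log N_t+M_t\{D_\alpha(P\Vert Q_0),D_\alpha(P\Vert Q_1)\}.$$

*(ii) $\log N_{1/2}\le-\frac14\min\{\alpha,1\}\operatorname{TV}(Q_0,Q_1)^2$.*

*(iii) $\limsup_{t\downarrow0}t^{-1}\log N_t\le-\tau\{D_\alpha(Q_0\Vert Q_1)\}$.*

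*Proof.* For $\alpha<1$, positivity of $N_t$ is immediate. For $\alpha\ge1$, it holds because $q_0q_1>0$, $P$-almost surely. Substituting $m_t/N_t$ into the definition of $D_\alpha$ gives (i).

For (ii), let $A=(q_0+q_1)/2$ and $B=\{(\sqrt{q_0}+\sqrt{q_1})/2\}^2$ be the power means with exponents $1$ and $\frac12$. The mean $m_{1/2}$ has exponent $1-\alpha$. Put $\theta=1$ if $\alpha\ge\frac12$ and $\theta=\alpha/(1-\alpha)$ otherwise. Monotonicity of power means in the first case, and Hölder's inequality in the second, give
$$m_{1/2}\le A^{1-\theta}B^\theta\le A-\theta(A-B).$$
Hence $1-N_{1/2}\ge\frac\theta4\int(\sqrt{q_0}-\sqrt{q_1})^2\ge\frac\theta4\operatorname{TV}(Q_0,Q_1)^2$. Now use $\theta\ge\min\{\alpha,1\}$ and $\log N\le N-1$.

For (iii), set $m_0=q_0$. The map $t\mapsto m_t$ is pointwise convex on $[0,1)$, and $m_t\le(1-t)q_0+tq_1$. The quotients $(m_t-q_0)/t$ are therefore at most $q_1-q_0$ and decrease as $t\downarrow0$. Their limit is $-(q_0^\alpha q_1^{-s}-q_0)/s$, or $-q_0\log(q_0/q_1)$ at $s=0$, and it is zero where $q_0=0$. Monotone convergence gives $(N_t-1)/t\to-\tau\{D_\alpha(Q_0\Vert Q_1)\}$, which implies (iii). ∎

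### 3.2 Penalized centers

**Lemma 2 (Existence and stability of the center).** *Let $(c_y)_{y\in H}$ be real numbers and put*
$$G(Q)=\sup_{y\in H}\{D_\alpha(P_y\Vert Q)-c_y\}.$$
*If $G$ is finite somewhere, then it has a unique minimizer $Q^\star$, and for every law $Q$,*
$$D_\alpha(Q^\star\Vert Q)\le G(Q)-G(Q^\star).\tag{2}$$

*Proof.* Since $G\ge-c_y$ for any fixed $y$, the infimum $g$ of $G$ is finite. If $G(Q_0)$ and $G(Q_1)$ are finite, Lemma 1(i) gives
$$g\le G(\bar Q_t)\le\log N_t+M_t\{G(Q_0),G(Q_1)\}.\tag{3}$$
At $t=\frac12$, Lemma 1(ii) turns this into
$$\tfrac14\min\{\alpha,1\}\operatorname{TV}(Q_0,Q_1)^2\le\max\{G(Q_0),G(Q_1)\}-g.$$
Every minimizing sequence is thus Cauchy in total variation. Its limit is a minimizer by lower semicontinuity, and the same inequality gives uniqueness.

To prove (2), we may assume $G(Q)<\infty$. Take $Q_0=Q^\star$ and $Q_1=Q$ in (3), subtract $g$, divide by $t$, and let $t\downarrow0$. The derivative of $M_t(a,b)$ at $t=0$ is $\tau(b-a)$. Lemma 1(iii) therefore gives $\tau\{D_\alpha(Q^\star\Vert Q)\}\le\tau\{G(Q)-g\}$, which is (2). ∎

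### 3.3 The extension theorem

**Theorem 3 (Linear growth).** *Under Assumption 1, the laws*
$$Q_x=\operatorname*{argmin}_Q\ \sup_{y\in H}\{D_\alpha(P_y\Vert Q)-\varepsilon d(x,y)\},\qquad x\in V,$$
*form an extension, and $J_\alpha(Q_x,Q_{x'})\le2\varepsilon d(x,x')$ for all $x,x'\in V$. Consequently, $L_\alpha\le2$ for $\alpha\ge1$ and $L_\alpha\le2\max\{\alpha,1-\alpha\}$ for $\alpha<1$.*

*Proof.* Let $G_x$ denote the objective and fix $y_0\in H$. Assumption 1 and the triangle inequality for $d$ give $G_x(P_{y_0})\le\varepsilon d(x,y_0)$, so Lemma 2 applies. If $x\in H$, then
$$G_x(Q)\ge D_\alpha(P_x\Vert Q)\ge0=G_x(P_x),$$
and hence $Q_x=P_x$.

Write $g(x)=G_x(Q_x)$. The triangle inequality also gives $G_x\le G_{x'}+\varepsilon d(x,x')$. By (2),
$$D_\alpha(Q_x\Vert Q_{x'})\le G_x(Q_{x'})-g(x)\le\varepsilon d(x,x')+g(x')-g(x).$$
Adding the same inequality with $x$ and $x'$ exchanged proves the bound on $J_\alpha$. In particular, $L_\alpha\le2$.

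Now let $\alpha<1$ and $\bar\alpha=\max\{\alpha,1-\alpha\}$. The function $\psi(a)=-\log\int q_x^aq_{x'}^{1-a}$ is concave and nonnegative on $(0,1)$. Hence $\psi(a)/a$ is nonincreasing and $\psi(a)/(1-a)$ is nondecreasing, which gives
$$\psi(1-\alpha)\ge\frac{1-\bar\alpha}{\bar\alpha}\,\psi(\alpha).$$
The two directed divergences are $\psi(\alpha)/(1-\alpha)$ and $\psi(1-\alpha)/(1-\alpha)$. It follows that $D_\alpha(Q_x\Vert Q_{x'})\le\bar\alpha J_\alpha(Q_x,Q_{x'})$. ∎

## 4 Extension under quadratic growth

The proof of Theorem 3 relies on the triangle inequality, which fails for the squared norm. For KL we repair it with an auxiliary vector. Higher orders need a different construction.

### 4.1 The Kullback–Leibler case

**Theorem 4 (Kirszbraun theorem for KL).** *Under Assumption 2 with $\alpha=1$, there is an extension with $J_1(Q_x,Q_{x'})\le2\rho\|x-x'\|^2$ for all $x,x'\in V$. Hence $K_1\le2$.*

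*Proof.* For a law $Q$ and a vector $z\in V$, define
$$\Phi_x(Q,z)=\sup_{y\in H}\{D_1(P_y\Vert Q)-\rho\|z-y\|^2\}+2\rho\|z-x\|^2 .$$
Fix $y_0\in H$. The function $\Phi_x$ is lower semicontinuous, finite at $(P_{y_0},y_0)$, and bounded below by $-2\rho\|x-y_0\|^2$. For each $y$, its dependence on $z$ is $\rho\|z\|^2$ plus an affine term. Take two points at which $\Phi_x$ is finite and put $z_t=(1-t)z_0+tz_1$. Lemma 1(i) gives
$$\Phi_x(\bar Q_t,z_t)\le(1-t)\Phi_x(Q_0,z_0)+t\Phi_x(Q_1,z_1)+\log N_t-\rho t(1-t)\|z_0-z_1\|^2 .$$

At $t=\frac12$, Lemma 1(ii) shows that minimizing sequences are Cauchy in both coordinates. There is therefore a unique minimizer $(Q_x,z_x)$. Starting the path at this minimizer and letting $t\downarrow0$, Lemma 1(iii) gives
$$D_1(Q_x\Vert Q)+\rho\|z-z_x\|^2\le\Phi_x(Q,z)-\Phi_x(Q_x,z_x).\tag{4}$$
If $x\in H$, then $\Phi_x(Q,z)\ge D_1(P_x\Vert Q)+\rho\|z-x\|^2\ge0=\Phi_x(P_x,x)$, so $Q_x=P_x$.

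Evaluate (4) at $(Q_{x'},z_{x'})$ and add the inequality with $x$ and $x'$ exchanged. The suprema cancel, leaving
$$J_1(Q_x,Q_{x'})+2\rho\|z_x-z_{x'}\|^2\le4\rho\langle x-x',z_x-z_{x'}\rangle .$$
The right side is at most $2\rho\|x-x'\|^2+2\rho\|z_x-z_{x'}\|^2$. ∎

### 4.2 Comparison with a reference mechanism

For $\alpha>1$, the mean $M_t$ is at least the arithmetic mean, so the convexity inequality used above is no longer available. We use a second mechanism $(R_x)$, defined on all inputs, to carry the geometry of $V$.

**Theorem 5 (Comparison principle).** *Let $1<\alpha<\infty$ and $\beta=2\alpha-\frac12$, and let $V$ be any set. Let $(R_x)_{x\in V}$ be laws on a measurable space $\Xi$ with $D_\beta(R_x\Vert R_{x'})<\infty$ for all $x,x'\in V$. Suppose that*
$$8(\alpha-1)\,D_\alpha(P_y\Vert P_{y'})\le D_{1/2}(R_y\Vert R_{y'})\qquad\text{for all }y,y'\in H.\tag{5}$$
*Then there is an extension such that*
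$$D_\alpha(Q_x\Vert Q_{x'})\le\frac{4\alpha-3}{4(\alpha-1)}\,D_\beta(R_x\Vert R_{x'})\qquad\text{for all }x,x'\in V.\tag{6}$$

**Idea of the proof.** The extension draws $\xi\sim R_x$ and then draws the output from a conditional density $q_x(\xi,\cdot)$. We encode conditional densities, each with a scale factor, as elements of one convex set that does not depend on $x$. Each input selects the element with the largest expected log scale under $R_x$, and typical inputs select the original algorithm. The first-order conditions at two inputs contain reciprocal ratios of scales, which cancel under the Cauchy–Schwarz inequality. The constraints use fourth powers so that the order $\alpha$ survives two applications of that inequality.

*Proof.* Fix $y_0\in H$ and put $\mu=P_{y_0}$ and $\nu=R_{y_0}$. All the divergences in the hypotheses are finite. We may therefore choose strictly positive finite densities $p_y=dP_y/d\mu$ and $r_x=dR_x/d\nu$, with $p_{y_0}=1$ and $r_{y_0}=1$.

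**Step 1: a common feasible set.** For measurable $b:\Xi\times\Omega\to[0,\infty)$, define the following functions of $\xi$:
$$A_y[b]=\int p_y^\alpha\,b\,d\mu,\qquad Z[b]=\int b^{-1/s}\,d\mu,\qquad u[b]=Z[b]^{-s}.$$
Here $u[b]=0$ where $Z[b]=\infty$. For every probability density $p$ relative to $\mu$,
$$u[b]\le\int p^\alpha b\,d\mu .\tag{7}$$
Indeed, if $Z[b]<\infty$, apply Hölder's inequality to $1=\int(p^\alpha b)^{1/\alpha}(b^{-1/s})^{s/\alpha}d\mu$. In that case equality holds at $p=b^{-1/s}/Z[b]$. Using this density for $b+b'$ shows that $u[b+b']\ge u[b]+u[b']$; if $Z[b+b']=\infty$, all three terms vanish. Since $u$ is positively homogeneous, it is concave.

Let
$$\mathcal B=\Big\{b:\ \int r_y^{1/2}A_y[b]^4\,d\nu\le1\ \text{ for every }y\in H\Big\}.$$
This set is convex. The constraint at $y_0$ shows that it is bounded in $L^1(\nu\otimes\mu)$. By (7),
$$\int r_y^{1/2}u[b]^4\,d\nu\le1\qquad(b\in\mathcal B,\ y\in H).\tag{8}$$
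For $y\in H$ put $b_y=r_y^{1/8}p_y^{-s}$, so that $u[b_y]^4=r_y^{1/2}$. By (5),
$$\int r_y^{1/2}A_y[b_{y'}]^4\,d\nu=\exp\Big\{4sD_\alpha(P_y\Vert P_{y'})-\tfrac12D_{1/2}(R_y\Vert R_{y'})\Big\}\le1 .$$
Thus $b_{y'}\in\mathcal B$ for every $y'\in H$.

**Step 2: an optimizer for each input.** For $x\in V$ and $b\in\mathcal B$, define
$$\Psi_x(b)=\int\log\frac{u[b]^4}{r_x}\,dR_x .$$
Inequality (8) at $y_0$ says that
$$\int\frac{u[b]^4}{r_x}\,dR_x\le1 .\tag{9}$$
Hence $\Psi_x$ is a well-defined concave function with values in $[-\infty,0]$. Its supremum is finite, because $\Psi_x(b_{y_0})=-D_1(R_x\Vert\nu)>-\infty$.

We show that the supremum is attained. By the theorem of Komlós (1967), a sequence bounded in $L^1$ of a probability space has a subsequence whose Cesàro means converge almost everywhere to an integrable function. Apply this to a maximizing sequence with finite values. By concavity, the resulting means $b^{(n)}\in\mathcal B$ still form a maximizing sequence. Call their limit $b$.

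Fatou's lemma, applied first in $\omega$ and then in $\xi$, gives $b\in\mathcal B$. It also gives $Z[b]\le\liminf_nZ[b^{(n)}]$, so $u[b]\ge\limsup_nu[b^{(n)}]$ almost everywhere. By (9), the positive parts of $\log(u[b^{(n)}]^4/r_x)$ are uniformly integrable under $R_x$. The reverse Fatou lemma then yields $\Psi_x(b)\ge\limsup_n\Psi_x(b^{(n)})$, so $b$ is a maximizer.

For $y\in H$, the function $b_y$ is itself a maximizer. Indeed, $\Psi_y(b_y)=-\frac12D_1(R_y\Vert\nu)$ is finite, and Jensen's inequality with (8) gives
$$\Psi_y(b)-\Psi_y(b_y)=\int\log\frac{u[b]^4}{r_y^{1/2}}\,dR_y\le\log\int r_y^{1/2}u[b]^4\,d\nu\le0 .$$

For $x\notin H$, let $b_x$ be any maximizer. For all $x\in V$ put
$$u_x=u[b_x],\qquad q_x=b_x^{-1/s}/Z[b_x].$$
Since $\Psi_x(b_x)$ is finite, $0<u_x<\infty$ almost everywhere. Thus $q_x(\xi,\cdot)$ is a probability density for almost every $\xi$, and $b_x=u_xq_x^{-s}$. Let $Q_x$ be the $\Omega$-marginal of the law with density $r_x(\xi)q_x(\xi,\omega)$. For $y\in H$ we have $q_y(\xi,\cdot)=p_y$, so $(Q_x)$ is an extension.

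**Step 3: the first-order condition.** Fix $x,x'\in V$ and define, as functions of $\xi$,
$$W=\int q_x^\alpha q_{x'}^{-s}\,d\mu\in[1,\infty],\qquad X=\frac{u_{x'}}{u_x}\,W=\frac1{Z[b_x]}\int b_x^{-\alpha/s}\,b_{x'}\,d\mu .$$
We claim that
$$\int X^4\,dR_x\le1 .\tag{10}$$
Let $h:\Xi\to(0,\infty)$ be bounded and measurable. For $0<t\le\frac12$ put
$$v_t=(1-t)b_x+th^3b_{x'},\qquad w_t=\frac{v_t}{(1-t+th^4)^{3/4}} .$$
Hölder's inequality on two points with weights $1-t$ and $t$ gives
$$A_y[w_t]^4\le(1-t)A_y[b_x]^4+tA_y[b_{x'}]^4 .$$
Hence $w_t\in\mathcal B$. Optimality of $b_x$ then gives $\int F_t\,dR_x\le0$, where
$$F_t=\frac1t\log\frac{u[w_t]^4}{u_x^4}=-\frac{4s}t\log\frac{Z[v_t]}{Z[b_x]}-\frac3t\log(1-t+th^4).$$

The map $t\mapsto v_t^{-1/s}$ is pointwise convex, and $v_{1/2}^{-1/s}\le2^{1/s}b_x^{-1/s}$. Monotone convergence of its difference quotients gives, for almost every $\xi$,
$$\lim_{t\downarrow0}\frac1t\Big\{\frac{Z[v_t]}{Z[b_x]}-1\Big\}=-\frac{h^3X-1}s\in[-\infty,\infty).$$
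Applying $\log a\le a-1$ to both terms of $F_t$, we obtain
$$\liminf_{t\downarrow0}F_t\ge4(h^3X-1)-3(h^4-1)=4h^3X-3h^4-1 .$$
Moreover, $u[v_t]\ge(1-t)u_x$, so $F_t\ge-8-3\sup h^4$. Fatou's lemma now gives
$$\int(4h^3X-3h^4)\,dR_x\le1 .$$
For $h=\min\{X,N\}$ the integrand is at least $h^4$. Letting $N\to\infty$ proves (10).

**Step 4: cancelling the scales.** Put $U=(u_{x'}/u_x)^4$. Use (10) once as stated and once with $x$ and $x'$ exchanged. In the second case we drop the factor corresponding to $W$, which is at least one. This gives
$$\int r_xUW^4\,d\nu\le1,\qquad\int r_{x'}U^{-1}\,d\nu\le1 .$$
By the Cauchy–Schwarz inequality,
$$\int(r_xr_{x'})^{1/2}W^2\,d\nu\le1 .\tag{11}$$
Marginalization does not increase $D_\alpha$. A second application of Cauchy–Schwarz, together with (11), therefore gives
$$\begin{aligned}e^{sD_\alpha(Q_x\Vert Q_{x'})}&\le\int r_x^\alpha r_{x'}^{-s}\,W\,d\nu\\&=\int\{(r_xr_{x'})^{1/4}W\}\;r_x^{\alpha-1/4}r_{x'}^{-s-1/4}\,d\nu\\&\le\Big\{\int r_x^\beta r_{x'}^{1-\beta}\,d\nu\Big\}^{1/2}=\exp\Big\{\frac{\beta-1}2D_\beta(R_x\Vert R_{x'})\Big\}.\end{aligned}$$
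Since $(\beta-1)/2=(4\alpha-3)/4$, this is (6). ∎

### 4.3 Higher orders on Hilbert spaces

A Gaussian reference suits Theorem 5 because its divergences of all finite orders are proportional to the squared distance.

**Theorem 6 (Kirszbraun theorem for Rényi divergence).** *Let $1<\alpha<\infty$. Under Assumption 2, there is an extension with*
$$D_\alpha(Q_x\Vert Q_{x'})\le2(4\alpha-1)(4\alpha-3)\,\rho\,\|x-x'\|^2\qquad\text{for all }x,x'\in V.$$
*In particular, $K_\alpha\le32\alpha^2$.*

*Proof.* Let $(\Gamma_x)_{x\in V}$ be a centered Gaussian process with covariance $\langle x,x'\rangle$ on a probability space $\Xi$. For $\lambda>0$, let $R_x$ have density $\exp(\lambda\Gamma_x-\lambda^2\|x\|^2/2)$ on that space. The Gaussian moment generating function gives
$$D_a(R_x\Vert R_{x'})=\tfrac12a\lambda^2\|x-x'\|^2\qquad(a>0).$$
Choose $\lambda^2=32s\rho$. Then $D_{1/2}(R_y\Vert R_{y'})=8s\rho\|y-y'\|^2$, so Assumption 2 implies (5). Also $D_\beta(R_x\Vert R_{x'})=8(4\alpha-1)s\rho\|x-x'\|^2$. Substituting into (6) proves the claim. ∎

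**Remark (Why the dimension does not enter).** The construction never evaluates the original algorithm at a noisy input. The noise appears only through the likelihood ratios $r_x/r_{x'}$, and the distribution of each under $R_x$ depends only on $\|x-x'\|$.

## 5 Lower bounds

We now show that the constants in Theorems 3 and 4 cannot be improved, and that the constant in Theorem 6 must grow with the order.

**Proposition 7 (Sharp constants).** *We have $L_\alpha=2\max\{\alpha,1-\alpha\}$ for $\alpha<1$. For $\alpha\ge1$, we have $L_\alpha=2$ and $K_\alpha\ge2$. In particular, $K_1=2$.*

*Proof.* The upper bounds are Theorems 3 and 4. For the lower bounds, let $k\ge3$ and $H=\{e_1,\dots,e_k\}\subset\{0,1\}^k$. On the cube, Hamming distance equals squared Euclidean distance. It is $2$ between distinct points of $H$ and $1$ from each of them to the origin.

Let $\Omega=\{1,\dots,k\}$. For $a\in[0,1)$ put $S=k-1+a$. On input $e_i$, use the law $P_i$ that gives mass $a/S$ to $i$ and mass $1/S$ to every other point. Let $Q$, with masses $q_j$, be any law assigned to the origin.

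Suppose $\alpha>1$, and fix any $\varepsilon>0$. By continuity we can choose $a\in(0,1)$ with $D_\alpha(P_i\Vert P_j)=2\varepsilon$ for $i\ne j$. Then
$$Se^{2s\varepsilon}=k-2+a^\alpha+a^{-s}\le k-1+a^{-s}.$$
Since $\sum_jq_j^\alpha\ge k^{-s}$,
$$\frac1k\sum_ie^{sD_\alpha(Q\Vert P_i)}=S^s\,\frac{k-1+a^{-s}}k\sum_jq_j^\alpha\ge\Big(\frac Sk\Big)^\alpha e^{2s\varepsilon}.$$

Suppose $\alpha=1$. The same choice of $a$ gives $2\varepsilon S=(1-a)\log(1/a)$. Hence
$$\frac1k\sum_iD_1(Q\Vert P_i)=\sum_jq_j\log q_j+\log S+\frac1k\log\frac1a\ge\log\frac Sk+2\varepsilon\,\frac Sk .$$
In both cases $S/k\to1$, so $\max_iD_\alpha(Q\Vert P_i)\ge2\varepsilon-o(1)$ as $k\to\infty$. This proves $L_\alpha\ge2$ and, with $\rho=\varepsilon$, $K_\alpha\ge2$.

Finally, suppose $\alpha<1$ and take $a=0$. Assumption 1 holds with
$$2\varepsilon=\frac1{1-\alpha}\log\frac{k-1}{k-2}.$$
For $\gamma\in(0,1)$, the bound $\sum_jq_j^\gamma\le k^{1-\gamma}$ gives
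$$\frac1k\sum_i\sum_jq_j^\gamma P_i(j)^{1-\gamma}\le\Big(\frac{k-1}k\Big)^\gamma .$$
Taking $\gamma=\alpha$ and $\gamma=1-\alpha$ shows that some directed divergence between $Q$ and some $P_i$ is at least
$$\frac{\max\{\alpha,1-\alpha\}}{1-\alpha}\log\frac k{k-1}.$$
The ratio of this quantity to $\varepsilon$ tends to $2\max\{\alpha,1-\alpha\}$. ∎

**Proposition 8 (Growth with the order).** *For $\alpha\ge1$, $K_\alpha\ge\alpha/(2\log3)\ge2\alpha/5$.*

*Proof.* Let $V=\mathbb R$ and $H=\{0,1\}$, and let $P_0,P_1$ be Bernoulli laws with means $\frac14$ and $\frac34$. Their likelihood ratios are at most $3$, so Assumption 2 holds with $\rho=\log3$.

Consider an extension with constant $C$, and let $q(x)$ be the mean of $Q_x$. Finiteness of $D_\alpha(P_0\Vert Q_x)$ gives $0<q(x)<1$, and Pinsker's inequality shows that $q$ is Lipschitz. At every point where $q$ is differentiable, a Taylor expansion gives
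$$C\rho\ge\lim_{x'\to x}\frac{D_\alpha(Q_x\Vert Q_{x'})}{(x-x')^2}=\frac{\alpha\,q'(x)^2}{2q(x)\{1-q(x)\}}\ge2\alpha\,q'(x)^2 .$$
Since $\int_0^1q'=\frac12$, we conclude that $C\rho\ge\alpha/2$. ∎

## 6 Application to private learning

Let data sets be elements of $\mathcal X^n$ for a countable set $\mathcal X$, with Hamming distance $d$. An algorithm is $(\alpha,\varepsilon)$-Rényi private if its output laws have divergence at most $\varepsilon$ on every ordered pair of data sets at distance one (Mironov, 2017). The next result converts a guarantee on typical data into this standard guarantee.

**Corollary 9 (From typical to worst-case privacy).** *Let $1\le\alpha<\infty$ and $\rho,\varepsilon\ge0$. Let $f$ map $\mathcal X^n$ into a Hilbert space, with $\|f(x)-f(x')\|\le\Delta$ whenever $d(x,x')=1$. Suppose that a learner with output laws $P_y$ satisfies*
$$D_\alpha(P_y\Vert P_{y'})\le\rho\|f(y)-f(y')\|^2+\varepsilon\,d(y,y')\qquad\text{for all }y,y'\in H.$$
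*Then some $(\alpha,C(\rho\Delta^2+\varepsilon))$-Rényi private learner on $\mathcal X^n$ has the same output law on every data set in $H$. One may take $C=2$ if $\alpha=1$ or $\rho=0$, and $C=32\alpha^2$ otherwise.*

*Proof.* If $\rho=0$, apply Theorem 3; the case $\rho=\varepsilon=0$ is trivial. Otherwise, let $\iota(x)=2^{-1/2}\sum_ie_{(i,x_i)}$, where the vectors $e_{(i,a)}$ are orthonormal. Then $\|\iota(x)-\iota(x')\|^2=d(x,x')$.

Put $\phi(x)=(\sqrt\rho\,f(x),\sqrt\varepsilon\,\iota(x))$. The hypothesis reads $D_\alpha(P_y\Vert P_{y'})\le\|\phi(y)-\phi(y')\|^2$. In particular, $P_y$ depends on $y$ only through $\phi(y)$. Extend from $\phi(H)$ by Theorem 4 or Theorem 6 and compose with $\phi$. Neighboring data sets satisfy $\|\phi(x)-\phi(x')\|^2\le\rho\Delta^2+\varepsilon$. ∎

If the sample lies in $H$ with probability at least $1-\eta$, then every high-probability accuracy guarantee passes to the private learner with at most $\eta$ added to the failure probability. The set $H$ is arbitrary, and may encode nonconvex conditions such as sparsity or a spectral gap.

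**Remark (Posterior sampling).** Suppose that $P_y(d\theta)\propto\exp\{\langle f(y),T(\theta)\rangle\}\pi(d\theta)$, and that the posterior mean $m(y)$ of $T$ exists on $H$. Then $J_1(P_y,P_{y'})=\langle f(y)-f(y'),m(y)-m(y')\rangle$. If $m$ is $\rho$-Lipschitz in $f$ on $H$, Corollary 9 gives a $(1,2\rho\Delta^2)$-Rényi private algorithm that samples the exact posterior on $H$. The statistic $T$ may be unbounded.

## 7 Discussion

Designing an algorithm on typical data and extending it afterwards does not require bounded likelihood ratios. Under linear growth, the factor two known for pure privacy is valid and optimal at every order $\alpha\ge1$. Under quadratic growth in a Hilbert norm, extension is possible at every finite order $\alpha\geq1$, at a cost that does not depend on the dimension, the typical set or the output space.

Four limitations remain. First, we have not determined $K_\alpha$ for $\alpha>1$, and our bounds differ by a factor of order $\alpha$. Second, the extension depends on $\alpha$, so we do not obtain one algorithm that preserves a whole curve of Rényi guarantees. Third, we give no dimension-free result for growth that is quadratic in the Hamming distance, which is not a Hilbert metric. The analogous problem for Lipschitz maps from $\ell_1$ into Hilbert space has no dimension-free solution (Johnson and Lindenstrauss, 1984). Finally, our constructions optimize over all of $H$, and we do not know when they can be implemented efficiently.
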